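\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\N{\mathcal N}
\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\diag{\operatorname{diag}}
\def\fk{\hat f^{(K)}_\lambda}

\title{Exact Kernel Regression and Conditioning\\ with Finitely Many Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian Random Feature (RF) model reproduces Kernel Ridge Regression (KRR) only approximately: finite sampling increases the ridge, and a bias remains after the ridge is corrected. We show that the bias can be removed entirely, without access to the kernel, by deciding when to stop sampling and then rotating the sampled features. For every kernel, dataset and ridge $\lambda$, we obtain a ridgeless RF predictor whose average is \emph{exactly} the KRR predictor. It reads $\N(\lambda)+2$ features on average, where $\N(\lambda)$ is the effective dimension, and every exact shrinkage method needs at least $\N(\lambda)$. We then show that Gaussian RF models can be conditioned on data exactly and at rate one. An explicit spectral algorithm turns at most $(\sqrt P+\sqrt{\N(\lambda)})^2$ pairs of features, on average, into $P$ pairs of exactly i.i.d.\ features of the posterior kernel. The remaining features give an independent, exactly unbiased KRR predictor, with a variance bound of order $1/P$ that is uniform in the ridge. Iterating yields a finite ensemble Kalman filter with exactly distributed anomalies and an exactly unbiased mean.
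\end{abstract}

\section{Introduction}

This paper asks whether finitely many random features can do exactly what a kernel method does.

RF models were introduced as Monte Carlo approximations of kernel methods \cite{RR}. Their empirical kernel is unbiased, but their predictor is not. Jacot, \c{S}im\c{s}ek, Spadaro, Hongler and Gabriel \cite{J} identified the main part of this bias for Gaussian features on a fixed dataset. With $P$ features and ridge $\lambda_0$, the average predictor is within $O(1/P)$ of KRR with the larger ridge $\lambda$ given by
\begin{equation}\label{eq:eff}
\N(\lambda)=P\,(1-\lambda_0/\lambda),
\end{equation}
where $\N$ is the effective dimension. They concluded that the width and the explicit ridge must be chosen together in order to imitate a given kernel method. Their experiments also suggest that $\N(\lambda)$ features with no ridge imitate KRR with ridge $\lambda$, although their bound diverges in that regime.

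The remaining bias matters whenever RF models are combined. Averaging independent models reduces the variance and leaves the bias untouched. When data arrive in batches there is a second difficulty. The kernel method continues with the posterior kernel, while the usual update of the features produces functions that are neither independent nor Gaussian.

We resolve both difficulties by one mechanism. After a suitable stopping time and rotation, the features split into two \emph{independent} groups. The first consists of exact samples of the centered posterior process. The second carries an exactly unbiased estimate of the posterior mean, which is the KRR predictor.

\subsection{Contributions}

Our procedures see only sampled features, never the kernel. We make no assumption on the data, the spectrum, or the size of $\lambda>0$.
\begin{itemize}
\item KRR with ridge $\lambda$ is exactly the average of a ridgeless RF predictor built from $\N(\lambda)+2$ features on average. Among shrinkage methods, this count is optimal up to the additive $2$ on every instance.
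\item Features of a kernel can be converted into exactly i.i.d.\ features of its posterior kernel. The fraction of features lost tends to zero when their number is large compared with $\N(\lambda)$, however many data points there are.
\item The lost features give an unbiased predictor with an explicit variance bound of order $1/P$. The bound has no peak at the interpolation threshold.
\item These steps compose. They give an ensemble Kalman filter whose mean has zero bias, and whose anomalies have the exact law, at finite ensemble size.
\end{itemize}

\subsection{Related works}

\textbf{Effective ridge and bias reduction.} Relation \eqref{eq:eff} has been extended to non-Gaussian and dimension-free settings \cite{Ch,DLM24}. Romanov, Zhang and Pilanci \cite{RZP} estimate the width and the corrected ridge from a sketch. Their guarantees use between $1.5\N$ and $4\N$ directions and leave an error that is polynomially small in the width. Kim \cite{Kim} computes the term of order $1/P$ left by the effective ridge, and its spectral shape differs from that of a change of ridge. Bias reduction by methods of functional estimation is studied in \cite{Ko,LS}. Randomized truncation of a telescoping series \cite{RG} does give zero bias, and has been applied to Fourier features \cite{Po}. It returns signed combinations of predictors with large weights, and requires occasional very wide models.

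\textbf{Determinantal designs.} The closest work is that of Derezi\'nski and coauthors. They show that least squares becomes exactly unbiased for ridge regression when the i.i.d.\ design is \emph{replaced} by a determinantal one \cite{DLM20,DBPM}. The unbiasedness in Section \ref{sec:average} is an instance of their identity. Our contribution there is to produce the determinantal design from i.i.d.\ features with unknown covariance, at the cost of two extra features. Derezi\'nski, Warmuth and Hsu \cite{DWH} solved the unregularized version of this sampling problem with $2N+2$ Gaussian vectors in $\R^N$. Their count depends on the ambient dimension, which here is the number of data points.

\textbf{Ensemble Kalman filters.} The analysis step of the ensemble Kalman filter \cite{Ev} is essentially an RF regression whose features are the ensemble members. Its gain is biased at finite ensemble size \cite{FB}, and it makes the members dependent. We know of no earlier kernel-free update that removes both effects exactly at a cost governed by the effective dimension.

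\textbf{Interlacing and Schur measures.} We use the classical laws of rank-one perturbations and compressions of Hermitian matrices \cite{Ba,FR}, Wishart averages of Schur polynomials \cite{Ja}, and the stationary Bernoulli percolation model of Sepp\"al\"ainen \cite{Se}. Two special cases of the law of the stopping time in Section \ref{sec:post} are known in other terms. With one probe it is the outage formula for optimal antenna combining \cite{GSC}. With a scalar Gram matrix it is the relation between random words and the smallest Laguerre eigenvalue \cite{TW}.

\subsection{Outline}
\begin{itemize}
\item Section \ref{sec:setup} defines the rules we consider, and Section \ref{sec:first} gives their limits.
\item Section \ref{sec:average} states the first main result, Theorem \ref{thm:real}, on exact regression.
\item Section \ref{sec:post} states the second, Theorem \ref{thm:main}, on exact conditioning, with its consequences for the risk and for filtering.
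\item Section \ref{sec:concl} concludes. Complete proofs are in the Supplementary Material.
\end{itemize}

\section{Setup}\label{sec:setup}

Let $K$ be a real positive semidefinite kernel on an arbitrary set. Fix inputs $X=(x_1,\dots,x_N)$, labels $y\in\R^N$ and a ridge $\lambda>0$. Write $K_X=K(X,X)$, with eigenvalues $d_1,\dots,d_N$, and $k_x=K(X,x)$. The KRR predictor and the posterior kernel are
\[
\fk(x)=k_x^T(K_X+\lambda I)^{-1}y,\qquad
K_\lambda(x,x')=K(x,x')-k_x^T(K_X+\lambda I)^{-1}k_{x'} .
\]
We also set
\[
\N=\N(\lambda)=\sum_{i=1}^N\frac{d_i}{d_i+\lambda},\qquad q_\lambda=y^T(K_X+\lambda I)^{-1}y .
\]

A \emph{feature} of $K$ is a sample of the centered Gaussian process with covariance $K$. Features can be much cheaper than the kernel. For example, the derivative of a network along a standard Gaussian direction in parameter space is a feature of its empirical tangent kernel. A \emph{complex feature} is $(f'+if'')/\sqrt2$, with $f',f''$ independent features. It is thus a pair of real features.

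\begin{definition}[Rules]
A \emph{rule} reads i.i.d.\ features $f_1,f_2,\dots$, stops after a random number $\tau$ of them, and returns a predictor $\hat f$ in their span. It may use $\lambda$, the labels, the values of the features on $X$, and independent randomness. It may not use $K$.

It is a \emph{shrinkage rule} if $\tau$ does not depend on $y$ and $\hat f(X)=Ay$, where $A$ is a random symmetric matrix, not depending on $y$, with $0\preceq A\preceq I$. It is \emph{exact} if $\E[\hat f(x)]=\fk(x)$ for all $K$, $y$ and $x$.
\end{definition}

Ridge and ridgeless RF regression are shrinkage rules. So are early-stopped gradient flow and averages of these methods.

\subsection{Additional Notation}

We describe and analyze all rules for $\lambda=1$. For general $\lambda$, apply them to the features $f_j/\sqrt\lambda$ and multiply any posterior features they return by $\sqrt\lambda$. This rescaling preserves $\fk$, $\N$ and the product $K_\lambda(x,x)q_\lambda$.

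The data matrix $F_n=(f_j(x_i))$ has size $N\times n$, with no normalization, and $G_n=F_n^*F_n$ is its Gram matrix. For a row of features $f=(f_1,\dots,f_n)$ and a matrix $U$, the row $fU$ consists of the corresponding linear combinations.

We write $e_k$ and $s_\kappa$ for the elementary symmetric and Schur polynomials, applied to the eigenvalues when the argument is a matrix. A partition $\kappa$ has $\ell(\kappa)$ rows and conjugate $\kappa'$, and $(m)_\kappa=\prod_{(i,j)\in\kappa}(m+j-i)$. Finally, $\Delta(z)=\prod_{i<j}(z_j-z_i)$.

\section{First Observations}\label{sec:first}

\begin{proposition}\label{prop:lower}
Consider an exact shrinkage rule for $N$ data points.
\begin{enumerate}
\item For every kernel, $\E[\tau]\ge\N(\lambda)$.
\item It cannot hold for every kernel that $\tau<N$ almost surely.
\end{enumerate}
\end{proposition}

So an exact shrinkage rule that uses fewer features than data points must have a random width. The effective dimension is the benchmark for its average.

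\emph{Remark.} Gaussianity cannot be traded for boundedness. Suppose that a shrinkage rule is unbiased for every centered feature law with $\|f(X)\|\le R$. Then under each such law,
\begin{equation}\label{eq:bounded}
\E[\tau]\ge\frac{\lambda(R^2-d_{\min})}{(\lambda+d_{\min})^2}.
\end{equation}
For Fourier features one has $R^2=2N$, and the right side is of order $N/\lambda$ when $d_{\min}\le\lambda$.

\section{Average Predictor}\label{sec:average}

For a real matrix $F$ with columns $c_1,\dots,c_n$ and Gram matrix $G$, and for $0\le k\le n-2$, define
\[
w_k(F)=\frac1{k!}\,e^{-(\|c_1\|^2+\|c_2\|^2)/2}\det\big(c_i^Tc_j\big)_{3\le i,j\le k+2},
\qquad u_k(G)=\E_O[w_k(FO)],
\]
where $O$ is a Haar orthogonal matrix. The number $u_k(G)$ depends only on the eigenvalues of $G$.

\begin{definition}[Minimal Rule]\label{def:real}
For $k=0,1,2,\dots$, having read $n=k+2$ features, stop with probability
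\begin{equation}\label{eq:hazard}
\frac{u_k(G_n)}{1-\sum_{j<k}u_j(G_n)}\qquad(0/0=0).
\end{equation}
On stopping, draw $O$ with density $w_k(F_nO)/u_k(G_n)$ with respect to Haar measure, and write $fO=(g_1,g_2,\phi_1,\dots,\phi_k)$. Return the ridgeless least squares predictor on $\phi_1,\dots,\phi_k$, which is $0$ if $k=0$.
\end{definition}

\begin{theorem}\label{thm:real}
The number \eqref{eq:hazard} always lies in $[0,1]$. For all $K$, $X$, $y$ and $\lambda>0$, the minimal rule has the following properties.
\begin{enumerate}
\item The width $\tau-2$ is distributed as a sum of independent Bernoulli variables with means $d_i/(d_i+\lambda)$. In particular, $\E[\tau]=\N(\lambda)+2$.
\item For every $x$,
\[
\E[\hat f(x)]=\fk(x),\qquad \Var(\hat f(x))\le K_\lambda(x,x)\,q_\lambda .
\]
\item The functions $g_1,g_2$ are i.i.d.\ features of $K_\lambda$, independent of $\tau$ and $\hat f$.
\end{enumerate}
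\end{theorem}

\begin{proof}[Sketch of proof (details in Section \ref{app:real})]
The exponential factor in $w_k$ has mean $\det(I+K_X)^{-1}$, and the remaining factor has mean $e_k(K_X)$. Hence the means of the $w_k$ add up to one for every kernel. The main step is the \emph{pointwise} inequality $\sum_{k\le n-2}u_k(G)\le1$, which lets us realize these weights as stopping probabilities. The law of the rotated features then factorizes, and $(\phi_j)$ is a determinantal design.
\end{proof}

By Proposition \ref{prop:lower}, no exact shrinkage rule saves more than two features on average, on any instance. The theorem is also an exact counterpart of \eqref{eq:eff} at $\lambda_0=0$. The fitted model has no explicit ridge and has average width $\N(\lambda)$, and its implicit ridge is exactly $\lambda$.

\section{Posterior Features and Variance}\label{sec:post}

The minimal rule spends $\N+2$ features to produce two posterior features. Repeating it over several batches of data would therefore have a cost exponential in the number of batches. We now give a rule that keeps almost all of its input and has small variance.

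In this section the features are complex, and $\tau$ counts complex features. Fix an integer $P\ge1$ and define symmetric polynomials in $m$ variables by
\begin{equation}\label{eq:psi}
\psi_m=\sum_{\kappa:\ \ell(\kappa)=m,\ \kappa_1\le P}\frac{s_{\kappa'}(1^P)}{(m)_\kappa}\,s_\kappa,\qquad\psi_0=1 .
\end{equation}

\begin{definition}[Conditioning Rule]\label{def:main}
Let $\Xi_n$ be the first $n$ rows of an array of independent standard complex Gaussians with $P$ columns. We call its columns \emph{probes}.
\begin{enumerate}
\item \textbf{Stop} at the first $n=\tau$ for which $G_n-\Xi_n\Xi_n^*$ has $P$ negative eigenvalues. Put $m=n-P$.
\item \textbf{Rotate.} Let $\xi_1,\dots,\xi_P$ be the probes, and let $\mu^{(l)}$ list the $n-l$ largest eigenvalues of $G_n-\sum_{i\le l}\xi_i\xi_i^*$. For $l=1,\dots,P$, choose $v_l$ uniformly among the unit vectors orthogonal to $v_1,\dots,v_{l-1}$ for which the compression of $G_n$ to $\{v_1,\dots,v_l\}^\perp$ has spectrum $\mu^{(l)}$. Complete $(v_1,\dots,v_P)$ uniformly to a unitary matrix $U$, and write
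\[
fU=(g_1,\dots,g_P,\phi_1,\dots,\phi_m).
\]
\item \textbf{Fit.} Let $\Phi=\phi(X)$, and let $\Phi^*\Phi=\sum_j\mu_jz_jz_j^*$ be a spectral decomposition. Return $g_1,\dots,g_P$ and
\[
\hat f(x)=\operatorname{Re}\sum_{j=1}^m\frac{h_j}{\mu_j}\,\phi(x)z_jz_j^*\Phi^*y,
\qquad h_j=\frac{\mu_j\,\partial_j\psi_m(\mu)}{P\,\psi_m(\mu)} .
\]
\end{enumerate}
\end{definition}

The set from which $v_l$ is drawn is a nonempty product of spheres with explicit radii (Lemma \ref{lem:step}). The polynomial $\psi_m$ is an explicit $P\times P$ determinant (Section \ref{app:stop}). In exact arithmetic, the rule thus costs $O(N\tau^2)$ operations, plus polynomially many operations on matrices of size at most $\tau$.

\begin{theorem}\label{thm:main}
For all $K$, $X$, $y$, $\lambda>0$ and $P\ge1$, the conditioning rule has the following properties.
\begin{enumerate}
\item The functions $g_1,\dots,g_P$ are i.i.d.\ complex features of $K_\lambda$. They are independent of $(\tau,\phi_1,\dots,\phi_m)$, and hence of $\hat f$.
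\item It is a shrinkage rule, and for every $x$,
\[
\E[\hat f(x)]=\fk(x),\qquad\Var(\hat f(x))\le\frac{K_\lambda(x,x)\,q_\lambda}{P}.
\]
\item Almost surely $P\le\tau\le P+N$. Moreover, for every $s>0$,
\[
\E[\tau]\le P+\N+2\sqrt{(P-1)\N},\qquad
\Pr\big(\sqrt\tau>\sqrt P+\sqrt\N+\sqrt s\big)\le e^{-s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof (details in Sections \ref{app:step}--\ref{app:count})]
Subtracting a probe and compressing to a random hyperplane both produce interlacing spectra with explicit densities. The ratios of these densities telescope over the $P$ probes. Once stopping is taken into account, the rotated features have density $\prod_le^{-\|g_l(X)\|^2}\cdot\psi_m(\Phi^*\Phi)$ with respect to i.i.d.\ features. This gives the first claim. The second follows by differentiating the normalization identity twice, since $\psi_m(\Phi^*\Phi)$ is a sum of squared moduli of holomorphic polynomials. For the third, we identify $m$ with a last passage time.
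\end{proof}

In real terms, the rule reads $2\tau$ features and returns $2P$ i.i.d.\ features of $K_\lambda$. Suppose $K_\lambda$ has rank at least $2P$. Then the outputs are linearly independent, so any exact shrinkage rule that produces them as linear combinations reads at least $\max(2P,\N)$ real features on average. Our count is always within a factor $6$ of this bound, and the ratio tends to $1$ as $P/\N\to\infty$.

\emph{Remark.} For $P=1$ the predictor is ridgeless, and the rule stops as soon as $\xi^*G_n^{-1}\xi>1/\lambda$ or $G_n$ is singular. Here $G_n$ is the Gram matrix before rescaling. In \cite{J}, the inverse of the effective ridge is the deterministic equivalent of a Stieltjes transform, which equals $\Tr G_n^{-1}$ in the ridgeless case. Our rule uses a one-probe estimate of this trace. The same run determines the stopping time $\tau(s)$ for every ridge $s\ge\lambda$, and $\E[\tau(s)]=\N(s)+1$ by Section \ref{app:count}. Hence $\int_\lambda^\infty(\tau(s)-1)\,ds/s$ is an unbiased estimate of $\log\det(I+K_X/\lambda)$.

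\subsection{Risk}

Let $L(f)=\E_{x\sim\mathcal D}[(f(x)-f^*(x))^2]$, with $f^*\in L^2(\mathcal D)$ and $\E_{\mathcal D}[K(x,x)]<\infty$. The bias-variance decomposition and Theorem \ref{thm:main} give the following.

\begin{corollary}
If $\bar f$ is the average of $M$ independent runs of the conditioning rule, then
\[
0\le\E[L(\bar f)]-L(\fk)\le\frac{\E_{\mathcal D}[K_\lambda(x,x)]\,q_\lambda}{MP}.
\]
\end{corollary}

When $K_X$ is invertible, the numerator is at most $\E_{\mathcal D}[K(x,x)]\,y^TK_X^{-1}y$. The corresponding bounds of \cite{J} contain constants that depend on $\lambda$ and $P/N$. Here the constant is $1$, also as $\lambda\to0$ with a width close to $N$, where ordinary RF regression has its double-descent peak. There is also no error floor as $M\to\infty$.

\subsection{An Exact Ensemble Kalman Filter}

Consider the linear Gaussian model
\[
Z_0\sim\mathsf N(m_0,C_0),\qquad Z_t=M_tZ_{t-1}+\mathsf N(0,Q_t),\qquad y_t=H_tZ_t+\mathsf N(0,\lambda I_{N_t}),
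\]
with independent noises, and fix the observations. Let $\mathsf N(m_t,C_t)$ be the Kalman filter. Set
\begin{gather*}
C_t^-=M_tC_{t-1}M_t^T+Q_t,\qquad S_t=H_tC_t^-H_t^T+\lambda I,\qquad r_t=y_t-H_tM_tm_{t-1},\\
\N_t=\Tr(I-\lambda S_t^{-1}),\qquad q_t=r_t^TS_t^{-1}r_t.
\end{gather*}
We assume that we know $m_0$ and $\lambda$, can apply $M_t$ and $H_t$, and can sample the initial and model noises. KRR on successive batches of data is the case $M_t=I$, $Q_t=0$.

Fix sizes $P_0,P_1,\dots\ge1$. Our filter holds a mean $\hat m_t$ and $P_t$ complex vectors, called anomalies. It starts from $m_0$ and independent samples with covariance $C_0$. At step $t$ it does the following.
\begin{enumerate}
\item It multiplies the mean and the anomalies by $M_t$, and adds independent complex model noise to each anomaly.
\item It applies the conditioning rule with $P=P_t$. The anomalies serve as features, with training values given by $H_t$, and the labels are $y_t-H_tM_t\hat m_{t-1}$.
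\item It adds the predictor to the mean and keeps the $g_l$ as the new anomalies.
\end{enumerate}
If the rule needs more than $P_{t-1}$ anomalies, the filter \emph{refills} by independently rerunning the earlier steps. The anomalies do not depend on the observed values, so past observations need not be stored.

\begin{corollary}\label{cor:enkf}
For every $t$, the anomalies are i.i.d.\ centered circular complex Gaussian vectors with covariance $C_t$, independent of $\hat m_t$. Moreover,
\[
\E[\hat m_t]=m_t,\qquad\Cov(\hat m_t)\preceq\varepsilon_tC_t,\qquad\text{where}\quad
\varepsilon_0=0,\quad\varepsilon_t=\Big(1+\frac{\N_t}{P_t}\Big)\varepsilon_{t-1}+\frac{q_t}{P_t}.
\]
Step $t$ needs no refill if $P_{t-1}\ge P_t+N_t$. It needs one with probability at most $e^{-s}$ if $\sqrt{P_{t-1}}\ge\sqrt{P_t}+\sqrt{\N_t}+\sqrt s$.
\end{corollary}

With high probability, $T$ steps can thus be run in a single pass with an ensemble whose size is polynomial in $T$ and linear in $\max_t\N_t$. This size does not depend on the dimensions of the state or of the observations.

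\section{Conclusion}\label{sec:concl}

The implicit regularization of Gaussian RF models can be controlled exactly, using only the sampled features.
\begin{itemize}
\item On average, $\N(\lambda)+2$ features give an unbiased KRR predictor, and shrinkage rules need $\N(\lambda)$ (Theorem \ref{thm:real} and Proposition \ref{prop:lower}).
\item A wide RF model splits into an exact RF model of the posterior kernel, of almost the same width, and an independent unbiased predictor (Theorem \ref{thm:main}).
\end{itemize}
Several points remain open. We make no claim about the running time of the minimal rule. The conditioning rule with $P=1$ is its efficient substitute, and reads $2\N+2$ real features on average. We do not know the optimal size of the overhead $\E[\tau]-P$ when $P\gg\N$. Finally, we have not studied numerical stability or run experiments.

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

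\section{Proofs}

We take $\lambda=1$ in Sections \ref{app:id}--\ref{app:count}. The symbol $\E_0$ denotes expectation when all the features involved are i.i.d.\ features of $K$.

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(1) Exactness gives $\E[A]=K_X(K_X+\lambda I)^{-1}$, whose trace is $\N(\lambda)$. Also $\Tr A\le\operatorname{rank}A\le\tau$.

(2) Otherwise, averaging $\Tr A$ over the auxiliary randomness would give a bounded function $T$ on $\R^{N\times(N-1)}$ with $\int T\gamma=\N(\lambda)$ for all $K_X\succ0$. Here $\gamma$ is the density of $F=F_{N-1}$.

Let $D_{ij}=\frac{1+\delta_{ij}}2\,\partial/\partial(K_X)_{ij}$. The heat equation reads $D_{ij}\gamma=\frac12\sum_{a<N}\partial_{F_{ia}}\partial_{F_{ja}}\gamma$. The operators on the right commute, and their matrix is a product of an $N\times(N-1)$ matrix with its transpose. Hence $\det(D)\gamma=0$, and so $\det(D)\N(\lambda)=0$.

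The symmetric Cayley identity \cite{CSS} states that
\[
\det(D)\det(K_X+\lambda I)^s=\prod_{j=0}^{N-1}(s+j/2)\cdot\det(K_X+\lambda I)^{s-1}.
\]
Its derivative at $s=0$ gives $\det(D)\log\det(K_X+\lambda I)=c/\det(K_X+\lambda I)$ with $c>0$. Since $\N(\lambda)=N-\lambda\partial_\lambda\log\det(K_X+\lambda I)$, we get $\det(D)\N(\lambda)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bounded}]
Let $v$ be a unit eigenvector for $d_{\min}$. Replace each vector $f_j(X)$, independently with probability $p$, by $\pm Rv$ with a fair sign. Then $v$ remains an eigenvector, with eigenvalue $d_{\min}+p(R^2-d_{\min})$. The run of the rule changes with probability at most $p\,\E[\tau]$. Since $v^TAv\in[0,1]$, its mean changes by at most $p\,\E[\tau]$. Divide by $p$ and let $p\to0$.
\end{proof}

\subsection{Two Gaussian Identities}\label{app:id}

\textbf{Tilting.} For a real feature $g$, we have $\E_0[e^{-\|g(X)\|^2/2}]=\det(I+K_X)^{-1/2}$. After reweighting by this exponential and normalizing, $g$ is a feature of $K_1$. This is Bayes' formula for zero labels. The same holds for a complex feature with the weight $e^{-\|g(X)\|^2}$, whose mean is $\det(I+K_X)^{-1}$.

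\textbf{Shearing.} Fix $x$, and abbreviate $\mathsf f=\hat f_1^{(K)}(x)$ and $\mathsf v=K_1(x,x)q_1$. For a row $\phi$ of i.i.d.\ features, put
\[
\Phi_t=\phi(X)+t\,y\,\phi(x),
\]
where $t$ is real for real features and complex for complex features. The columns of $\Phi_t$ are i.i.d.\ Gaussian with covariance
\[
\Sigma_t=K_X+t\,yk_x^T+\bar t\,k_xy^T+|t|^2K(x,x)\,yy^T.
\]
Let $b=k_x^T(I+K_X)^{-1}k_x$. The determinant formula for a rank-two update gives
\begin{equation}\label{eq:shear}
\frac{\det(I+\Sigma_t)}{\det(I+K_X)}
=\det\left[I_2+\begin{pmatrix}|t|^2K(x,x)&t\\\bar t&0\end{pmatrix}\begin{pmatrix}q_1&\mathsf f\\\mathsf f&b\end{pmatrix}\right]
=|1+t\mathsf f|^2+|t|^2\mathsf v .
\end{equation}

\subsection{The Minimal Rule}\label{app:real}

If $\Phi$ has $k$ i.i.d.\ centered Gaussian columns with covariance $\Sigma$, the Cauchy--Binet formula gives $\E[\det\Phi^T\Phi]=k!\,e_k(\Sigma)$. If $F$ has at least $k+2$ such columns, it follows that
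\begin{equation}\label{eq:meanw}
\E[w_k(F)]=\E[u_k(F^TF)]=\frac{e_k(\Sigma)}{\det(I+\Sigma)} .
\end{equation}

\begin{lemma}\label{lem:Z}
For every positive semidefinite $G$ of size $n\ge2$, we have $Z(G):=\sum_{k=0}^{n-2}u_k(G)\le1$.
\end{lemma}

\begin{proof}
Put $m=n-2$ and write $O=(V,V_\perp)$, where $V$ has two columns. Averaging over permutations of the last $m$ columns gives
\[
u_k(G)=\frac{(m-k)!}{m!}\,\E_O\big[e^{-\Tr(V^TGV)/2}\,e_k(V_\perp^TGV_\perp)\big].
\]
Since $\int_0^\infty e^{-\rho}\rho^{m-k}d\rho=(m-k)!$ and $\Tr(V^TV)/2=1$, we obtain
\[
Z(G)=\int_0^\infty\omega(G+\rho I)\,d\rho,\qquad
\omega(H)=\frac1{m!}\,\E_O\big[e^{-\Tr(V^THV)/2}\det(V_\perp^THV_\perp)\big].
\]
The function $\omega$ is nonnegative on positive semidefinite matrices. So $Z$ can only increase when we subtract from $G$ its smallest eigenvalue times $I$. It therefore suffices to treat singular $G$, that is, $G=F^TF$ with $F$ of size $(n-1)\times n$. Then $Z(G)=z(S)$, where $S=FF^T$ and $z$ is continuous with polynomial growth.

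Give this $F$ i.i.d.\ columns $\mathsf N(0,\Sigma)$ with $\Sigma\succ0$. In these dimensions the determinant in the Wishart density has exponent zero. Thus $S$ has density proportional to $e^{-\Tr(\Sigma^{-1}S)/2}$ on $S\succ0$. By translation, $\Pr(S\succ T)=e^{-\Tr(\Sigma^{-1}T)/2}$ for every $T\succeq0$.

Let $Y$ be an independent standard Gaussian matrix of size $(n-1)\times2$, and put $\zeta(S)=\Pr(YY^T\prec S\mid S)$. Then
\[
\E[\zeta(S)]=\E\big[e^{-\Tr(Y^T\Sigma^{-1}Y)/2}\big]=\frac1{\det(I+\Sigma^{-1})}=\frac{e_{n-1}(\Sigma)}{\det(I+\Sigma)}.
\]
Adding \eqref{eq:meanw} for $k\le n-2$ gives $\E[z(S)+\zeta(S)]=1$ for every $\Sigma\succ0$. By uniqueness of the Laplace transform, $z+\zeta=1$ almost everywhere. Hence $z\le1$ almost everywhere, and by continuity on the whole closed cone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Lemma \ref{lem:Z} shows that \eqref{eq:hazard} is a probability. Let $\pi_k(F)=\Pr(\tau=k+2\mid F)$, which depends on the first $k+2$ columns of $F$. We claim that whenever $F$ has $n\ge k+2$ columns,
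\begin{equation}\label{eq:sym}
\E_O[\pi_k(FO)]=u_k(F^TF).
\end{equation}
Assume this for all $j<k$. If $n=k+2$, then $\pi_k$ is the product of the rotation-invariant number \eqref{eq:hazard} and $1-\sum_{j<k}\pi_j$. Averaging over $O$ gives \eqref{eq:sym}. For larger $n$, multiply $O$ on the right by an independent Haar rotation of the first $k+2$ coordinates. Averaging over that rotation first shows that $\pi_k$ and $w_k$ have the same Haar average. This proves the claim.

Let $\Theta$ be a bounded function of finitely many values of $k+2$ features. The law of $f$ is rotation invariant, so substituting $fO^T$ for $f$ gives
\begin{align*}
\E[\Theta(g,\phi);\tau=k+2]
&=\E_0\E_O\Big[\frac{\pi_k(F)}{u_k(G)}\,w_k(FO)\,\Theta(fO)\Big]\\
&=\E_0\Big[\frac{\E_O[\pi_k(FO^T)]}{u_k(G)}\,w_k(F)\,\Theta(f)\Big]=\E_0[w_k(F)\Theta(f)].
\end{align*}
Here $O$ is Haar distributed on the right, and the set $u_k=0$ contributes nothing. Taking $\Theta=1$ gives $\Pr(\tau=k+2)=e_k(K_X)/\det(I+K_X)$. These probabilities have generating function $\prod_i(1+d_iz)/(1+d_i)$, which proves (1).

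The weight $w_k$ factorizes, so the tilting identity proves (3). It also shows that on $\{\tau=k+2\}$ the row $\phi$ has density
\[
\frac{\det(\Phi_0^T\Phi_0)}{k!\,\det(I+K_X)}
\]
with respect to i.i.d.\ features.

For (2), each $k\times k$ minor of $\Phi_t$ is affine in $t$, say $a_I+tb_I$. So $\det(\Phi_t^T\Phi_t)=\|a+tb\|^2$. When $a\ne0$, the logarithmic derivative of this determinant at $0$ is
\[
2\phi(x)(\Phi_0^T\Phi_0)^{-1}\Phi_0^Ty=2\hat f(x).
\]
Hence $\hat f(x)=\langle a,b\rangle/\|a\|^2$. By \eqref{eq:shear},
\[
\sum_{k=0}^N\frac{\E_0\|a+tb\|^2}{k!\,\det(I+K_X)}=\frac{\det(I+\Sigma_t)}{\det(I+K_X)}=(1+t\mathsf f)^2+t^2\mathsf v .
\]
The coefficients of $t$ give $\E[\hat f(x)]=\mathsf f$. The coefficients of $t^2$, together with $\|a\|^2\hat f(x)^2\le\|b\|^2$, give $\E[\hat f(x)^2]\le\mathsf f^2+\mathsf v$.
\end{proof}

\subsection{Subtracting One Probe}\label{app:step}

We use two classical facts \cite{Ba,FR}. Let $\alpha_1<\dots<\alpha_r$ be real numbers.
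\begin{enumerate}
\item[(I1)] If $\zeta$ is a standard complex Gaussian vector, the eigenvalues of $\diag(\alpha)-\zeta\zeta^*$ have density $e^{-\sum_i(\alpha_i-\beta_i)}\Delta(\beta)/\Delta(\alpha)$ on $\beta_1<\alpha_1<\beta_2<\dots<\beta_r<\alpha_r$.
\item[(I2)] If $v$ is uniform on the unit sphere of $\C^r$, the eigenvalues of the compression of $\diag(\alpha)$ to $v^\perp$ have density $(r-1)!\,\Delta(\mu)/\Delta(\alpha)$ on $\alpha_1<\mu_1<\dots<\mu_{r-1}<\alpha_r$.
\end{enumerate}
Write $G_{v^\perp}$ for the compression of $G$ to $v^\perp$, and $\Pi_\alpha$ for the projection onto the eigenspace of $G$ with eigenvalue $\alpha$. For a unit vector $v$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
\frac{\det(z-G_{v^\perp})}{\det(z-G)}=v^*(z-G)^{-1}v=\sum_\alpha\frac{\|\Pi_\alpha v\|^2}{z-\alpha}.
\end{equation}
Prescribing the spectrum of $G_{v^\perp}$ is thus the same as prescribing the norms $\|\Pi_\alpha v\|$.

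\begin{lemma}\label{lem:step}
Let $G\succeq0$ have size $r\ge1$, and let $0<\rho_1<\dots<\rho_{l-1}$. Let $\zeta=(\xi,\eta)$ be a standard Gaussian vector of $\C^r\oplus\C^{l-1}$, and put
\[
B=\big(G\oplus\diag(-\rho)\big)-\zeta\zeta^*.
\]
On the event that $B$ has $l$ negative eigenvalues, call them $-\sigma_i$, with $\sigma$ increasing. Set
\[
p_\rho(z)=\prod_i(z+\rho_i),\qquad p_\sigma(z)=\prod_i(z+\sigma_i),\qquad v=\big(p_\rho(G)\,p_\sigma(G)^{-1}\big)^{1/2}\xi .
\]
On this event the following hold.
\begin{enumerate}
\item We have $\|v\|=1$, and the other $r-1$ eigenvalues of $B$ are those of $G_{v^\perp}$. Given the spectrum of $B$, the vector $v$ is uniform among the unit vectors with this property.
\item With respect to Lebesgue measure and the uniform probability on the sphere, $(\sigma,v)$ has the subprobability density
\begin{equation}\label{eq:step}
\frac1{(r-1)!}\,e^{-v^*Gv}\,\frac{\Delta(\sigma)\,e^{-\sum\sigma_i}\det p_\sigma(G_{v^\perp})}{\Delta(\rho)\,e^{-\sum\rho_i}\det p_\rho(G)}
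\end{equation}
on $0<\sigma_1<\rho_1<\sigma_2<\dots<\rho_{l-1}<\sigma_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\mu_1,\dots,\mu_{r-1}$ be the other eigenvalues. The determinant formula for a rank-one update gives
\[
\frac{\prod_j(z-\mu_j)}{\det(z-G)}=\frac{p_\rho(z)}{p_\sigma(z)}\Big(1+\xi^*(z-G)^{-1}\xi+\sum_i\frac{|\eta_i|^2}{z+\rho_i}\Big).
\]
The left side behaves like $1/z$ at infinity and has poles only at eigenvalues $\alpha\ge0$ of $G$. The right side shows that these poles are at most simple, with residues $\|\Pi_\alpha v\|^2$. Both sides therefore equal $v^*(z-G)^{-1}v$. This gives $\|v\|=1$, and \eqref{eq:cramer} identifies $\mu$.

Unitaries commuting with $G$ preserve the law of $\xi$ and the spectrum of $B$. They act transitively on the vectors with given norms $\|\Pi_\alpha v\|$. This proves uniformity.

(2) Suppose first that $G$ has simple spectrum $\alpha$. Apply (I1) to $G\oplus\diag(-\rho)$. On our event, its constraints split into two: $\mu$ interlaces $\alpha$, and $\sigma$ satisfies the stated inequalities. The density of $(\sigma,\mu)$ is
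\[
\frac{\Delta(\mu)\,\Delta(\sigma)\prod_jp_\sigma(\mu_j)}{\Delta(\alpha)\,\Delta(\rho)\prod_jp_\rho(\alpha_j)}\;
e^{-(\sum\alpha_j-\sum\mu_j)-(\sum\sigma_i-\sum\rho_i)} .
\]
By (1), the law of $v$ given $(\sigma,\mu)$ is that of a uniform unit vector given $\mu$. Dividing by the density in (I2) and using $\sum\alpha_j-\sum\mu_j=v^*Gv$ gives \eqref{eq:step}.

For general $G$, approximate it by positive definite matrices with simple spectrum. The $l$-th smallest eigenvalue of $B$ is almost surely nonzero. Indeed, if $G$ is invertible then so is $B$, almost surely. If $Gz=0$ with $z\ne0$, then $B$ is almost surely negative definite on $\C z\oplus\C^{l-1}$. So the indicator of the event converges almost surely, and $(\sigma,v)$ converges on the event. The densities \eqref{eq:step} converge and are dominated by a polynomial times $e^{-\sum\sigma_i}$. The formula passes to the limit.
\end{proof}

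\subsection{Law of the Rotated Features}\label{app:stop}

We use two standard identities. The first is the dual Cauchy identity \cite[I.4]{Ma}:
\begin{equation}\label{eq:cauchy}
\prod_{i,l}(1+x_iz_l)=\sum_\kappa s_\kappa(x)\,s_{\kappa'}(z).
\end{equation}
The second \cite{Ja} applies when $\Phi$ has $m$ i.i.d.\ centered circular complex Gaussian columns with covariance $\Sigma$:
\begin{equation}\label{eq:james}
\E[s_\kappa(\Phi^*\Phi)]=(m)_\kappa\,s_\kappa(\Sigma).
\end{equation}

Let $r_X=\operatorname{rank}K_X$. Clearly $\tau\ge P$. For $n=P+r_X$, the kernel of $F_n$ contains a $P$-dimensional subspace. The map $\Xi_n^*$ is almost surely injective on it, so $G_n-\Xi_n\Xi_n^*$ is negative definite there. Hence $\tau\le P+r_X$ almost surely.

\begin{proposition}\label{prop:law}
For $0\le m\le r_X$ and every bounded function $\Theta$ of finitely many feature values,
\[
\E[\Theta(g,\phi);\tau=P+m]=\E_0\Big[\Theta(g,\phi)\prod_{l=1}^Pe^{-\|g_l(X)\|^2}\;\psi_m(\Phi^*\Phi)\Big].
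\]
\end{proposition}

\begin{proof}
Put $n=P+m$, $G=G_n$ and $B^{(l)}=G-\sum_{i\le l}\xi_i\xi_i^*$, where the $\xi_i$ are the columns of $\Xi_n$. The matrices $G_j-\Xi_j\Xi_j^*$ are nested principal submatrices, each with at most $P$ negative eigenvalues. So $\{\tau\le n\}$ is the event that $B^{(P)}$ has $P$ negative eigenvalues. Each probe adds at most one, so on this event $B^{(l)}$ has exactly $l$. We perform the rotation step at size $n$ on the whole event $\{\tau\le n\}$.

\emph{Step 1: telescoping.} Condition on the features. Let $-\sigma^{(l)}$ be the negative eigenvalues of $B^{(l)}$, and let $G^{(l)}$ be the compression of $G$ to $\{v_1,\dots,v_l\}^\perp$. By construction, $B^{(l-1)}$ is unitarily equivalent to $G^{(l-1)}\oplus\diag(-\sigma^{(l-1)})$, and $\xi_l$ is independent of the earlier steps. Lemma \ref{lem:step} applies with $r=n-l+1$. It shows that $v_l$ exists and that $(\sigma^{(l)},v_l)$ has conditional density \eqref{eq:step}.

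The product of these $P$ densities telescopes. The intermediate $\sigma^{(l)}$ then appear only in the interlacing constraints. Integrating them out gives the factor $\Delta(\sigma)/\prod_{j<P}j!$, where $\sigma=\sigma^{(P)}$, because the density in (I2) has mass one.

Write $U=(V,V_\perp)$ with $V=(v_1,\dots,v_P)$, let $\mu$ be the spectrum of $V_\perp^*GV_\perp$, and put $p(z)=\prod_{j=1}^m(z+\mu_j)$. With respect to Lebesgue measure on $0<\sigma_1<\dots<\sigma_P$ and Haar measure, $(\sigma,U)$ has on $\{\tau\le n\}$ the density
\begin{equation}\label{eq:tele}
e^{-\Tr(V^*GV)}\;\frac1c\,\Delta(\sigma)^2\prod_{l=1}^Pe^{-\sigma_l}p(\sigma_l),
\qquad c=\prod_{j=0}^{P-1}j!\,(m+j)! .
\end{equation}
In particular, the law of $fU$ on this event is absolutely continuous with respect to i.i.d.\ features. Since $m\le r_X$, all the $\mu_j$ are almost surely positive.

\emph{Step 2: stopping.} For a unitary $W$, consider the map $(f,\Xi_n)\mapsto(fW,W^*\Xi_n)$. It preserves the law of the input, the event $\{\tau\le n\}$, and the conditional law of the output $fU$. It conjugates $B=B^{(P)}$ by $W$. In computing $\E[\Theta(fU);\tau=n]$, we may therefore replace the indicator of $\{\tau=n\}$ by its average over Haar $W$.

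On $\{\tau\le n\}$, this average is the probability $\chi$ that $B_{u^\perp}$ has only $P-1$ negative eigenvalues, for a uniform unit vector $u$. We have $\det B_{u^\perp}=\det B\cdot u^*B^{-1}u$. By interlacing, this event is almost surely $\{u^*B^{-1}u<0\}$. With independent standard exponential variables $E_l,E_j'$, we get
\begin{equation}\label{eq:chi}
\chi=\Pr\Big(\sum_l\frac{E_l}{\sigma_l}>\sum_j\frac{E_j'}{\mu_j}\Big)
=\sum_{l=1}^P\frac{p(0)}{p(\sigma_l)}\prod_{i\ne l}\frac{\sigma_i}{\sigma_i-\sigma_l}.
\end{equation}
The last step uses the tail formula $\Pr(\sum_lE_l/\sigma_l>t)=\sum_le^{-\sigma_lt}\prod_{i\ne l}\sigma_i/(\sigma_i-\sigma_l)$ and the Laplace transform of $\sum_jE_j'/\mu_j$. The factor $\chi$ depends only on $(\sigma,\mu)$.

\emph{Step 3: integrating out $\sigma$.} The right side of \eqref{eq:chi} is the constant coefficient of the polynomial of degree less than $P$ that interpolates $p(0)/p$ at the $\sigma_l$. By Cramer's rule,
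\begin{equation}\label{eq:det}
\chi\,\Delta(\sigma)\prod_lp(\sigma_l)=\det\big[\,p(0),\ \sigma_lp(\sigma_l),\ \dots,\ \sigma_l^{P-1}p(\sigma_l)\,\big]_{l=1}^P .
\end{equation}
On the other hand, \eqref{eq:cauchy} with $x=\mu$ and $z_l=1/\sigma_l$ gives
\[
\det\big[\sigma_l^{j-1}p(\sigma_l)\big]_{l,j}=\sum_{\ell(\kappa)\le m,\ \kappa_1\le P}s_\kappa(\mu)\det\big[\sigma_l^{b_j}\big]_{l,j},
\qquad b_j=m-\kappa_j'+j-1 .
\]
This determinant differs from \eqref{eq:det} by a multiple of $\prod_l\sigma_l$, while every monomial of \eqref{eq:det} omits some $\sigma_l$. So \eqref{eq:det} is exactly the part of the sum with $b_1=0$, that is, with $\ell(\kappa)=m$.

By Andr\'eief's identity,
\[
\int_{0<\sigma_1<\dots<\sigma_P}\Delta(\sigma)\det\big[\sigma_l^{b_j}\big]\,e^{-\sum\sigma_l}\,d\sigma
=\det\big[(b_j+i-1)!\big]_{i,j}=\Delta(b)\prod_jb_j! .
\]
Weyl's dimension formula gives $\Delta(b)=s_{\kappa'}(1^P)\prod_{j<P}j!$. Also $\prod_{j=1}^P(m+j-1)!/b_j!=(m)_\kappa$. So the integral over $\sigma$ of $\chi$ times \eqref{eq:tele} equals $e^{-\Tr(V^*GV)}\psi_m(\mu)$.

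Finally, $\Tr(V^*GV)=\sum_l\|g_l(X)\|^2$ and $V_\perp^*GV_\perp=\Phi^*\Phi$. For an independent Haar matrix $U$, the row $fU$ consists of i.i.d.\ features. This proves the proposition.
\end{proof}

Applying Andr\'eief's identity directly to \eqref{eq:det} also gives a formula suited to computation:
\[
\psi_m(\mu)=\frac1c\det\Big[\int_0^\infty z^{i-1}R_j(z)\,e^{-z}dz\Big]_{i,j=1}^P,
\qquad R_1=p(0),\quad R_j(z)=z^{j-1}p(z)\ \ (j\ge2).
\]

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
The weight in Proposition \ref{prop:law} factorizes, and its $g$-part does not depend on $m$. By the tilting identity, the $g_l$ are i.i.d.\ complex features of $K_1$, independent of $(m,\phi)$. Moreover, on $\{\tau=P+m\}$ the row $\phi$ has density
\begin{equation}\label{eq:phi}
\frac{\psi_m(\Phi^*\Phi)}{\det(I+K_X)^P}
\end{equation}
with respect to i.i.d.\ features. This remains true for $m>r_X$: the event is then null, and the density vanishes because $\psi_m$ is divisible by $\mu_1\cdots\mu_m$.
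\end{proof}

\subsection{Expectation and Variance of the Predictor}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
The polynomial $\psi_m$ has nonnegative coefficients and degree at most $P$ in each variable. So $h_j\in[0,1]$. The matrix $A$ is the real part of a Hermitian matrix whose nonzero eigenvalues are the $h_j$. Hence $A$ is symmetric and $0\preceq A\preceq I$.

Let $\tilde f(x)$ be the predictor before taking the real part. For a row of $m$ features, put $\Psi_m(t)=\psi_m(\Phi_t^*\Phi_t)$, a polynomial in $t$ and $\bar t$. Equations \eqref{eq:james}, \eqref{eq:cauchy} and \eqref{eq:shear} give
\begin{equation}\label{eq:master}
\sum_{m=0}^N\frac{\E_0[\Psi_m(t)]}{\det(I+K_X)^P}=\frac{\det(I+\Sigma_t)^P}{\det(I+K_X)^P}=\big(|1+t\mathsf f|^2+|t|^2\mathsf v\big)^P .
\end{equation}
The gradient of the matrix function $\psi_m$ at $\Phi^*\Phi$ is $\sum_j\partial_j\psi_m(\mu)z_jz_j^*$. The coefficient of $t$ in $\Phi_t^*\Phi_t$ is $\Phi^*y\,\phi(x)$. Therefore, when $\Psi_m(0)>0$,
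\[
\partial_t\Psi_m(0)=P\,\Psi_m(0)\,\tilde f(x).
\]

Next, $s_\kappa(\Phi^*\Phi)$ is the squared Frobenius norm of the image of $\Phi$ under the Schur functor of shape $\kappa$. The entries of this image are holomorphic polynomials in $\Phi$. Since the coefficients in \eqref{eq:psi} are positive, $\Psi_m(t)=\|a(t)\|^2$ for a vector $a(t)$ of holomorphic polynomials in $t$. By the Cauchy--Schwarz inequality,
\[
|\partial_t\Psi_m(0)|^2\le\Psi_m(0)\,\partial_t\partial_{\bar t}\Psi_m(0),
\qquad\partial_t\partial_{\bar t}\Psi_m(0)=\|a'(0)\|^2\ge0 .
\]
In particular, $\partial_t\Psi_m(0)=0$ when $\Psi_m(0)=0$.

Now use the density \eqref{eq:phi}. The coefficients of $t$ in \eqref{eq:master} give $P\,\E[\tilde f(x)]=P\mathsf f$. The coefficients of $t\bar t$ give
\[
P^2\,\E|\tilde f(x)|^2\le P^2\mathsf f^2+P\mathsf v.
\]
Thus $\E|\tilde f(x)-\mathsf f|^2\le\mathsf v/P$. Since $\mathsf f$ is real, taking real parts finishes the proof.
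\end{proof}

\subsection{Number of Features}\label{app:count}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
We have already shown that $P\le\tau\le P+N$. By \eqref{eq:phi} and \eqref{eq:james},
\[
\Pr(\tau=P+m)=\sum_{\ell(\kappa)=m}\frac{s_\kappa(d_1,\dots,d_N)\,s_{\kappa'}(1^P)}{\prod_i(1+d_i)^P}.
\]
Let $(\omega_{ij})$ be an $N\times P$ array of independent Bernoulli variables with odds $d_i$, that is, with means $d_i/(1+d_i)$. A \emph{chain} is a sequence of entries equal to one, with strictly increasing row indices and weakly increasing column indices. By the dual Robinson--Schensted--Knuth correspondence \cite{Kn}, the law above is that of the maximal length $\Lambda$ of a chain. For $P=1$, this is a sum of Bernoulli variables with mean $\N$.

\emph{Expectation.} We compare with a stationary model, in the manner of \cite{Se}. The maximal length within the first $i$ rows and $j$ columns satisfies
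\[
\Lambda(i,j)=\max\{\Lambda(i,j-1),\ \Lambda(i-1,j)+\omega_{ij}\}.
\]
Fix $u>1$ and increase the boundary values as follows. Give the first column the odds $ud_i$. Keep $\Lambda(0,1)=0$, and let the increments of $\Lambda(0,\cdot)$ be independent geometric variables with weights proportional to $u^{-k}$, $k\ge0$. The recursion is monotone, so $\Lambda(N,P)$ increases stochastically.

Consider a cell $(i,j)$ with $j\ge2$ and $\omega=\omega_{ij}$. Its incoming increments are
\[
a=\Lambda(i-1,j)-\Lambda(i-1,j-1),\qquad b=\Lambda(i,j-1)-\Lambda(i-1,j-1).
\]
Its outgoing increments are $a'=\max(b,a+\omega)-b$ and $b'=\max(b,a+\omega)-a$. Put $\omega'=b+\omega-b'$. The map $(a,b,\omega)\mapsto(a',b',\omega')$ exchanges $(k,0,1)$ with $(k+1,1,0)$ for $k\ge0$, and fixes every other triple with $b,\omega\in\{0,1\}$. It therefore preserves the product weight $u^{-a}(ud_i)^bd_i^\omega$.

Update the cells one at a time, row by row. By induction, the increments along the boundary of the updated region stay independent, with the same geometric and Bernoulli laws. Summing them along the first column and the last row gives
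\[
\E[\Lambda]\le\sum_i\frac{ud_i}{1+ud_i}+\frac{P-1}{u-1}\le u\N+\frac{P-1}{u-1}.
\]
The infimum over $u>1$ is $\N+2\sqrt{(P-1)\N}$.

\emph{Tail.} Setting one entry to zero decreases $\Lambda$ by $0$ or $1$. It can decrease $\Lambda$ only if the entry belongs to a fixed longest chain, so these decreases sum to at most $\Lambda$. For such self-bounding functions of independent variables, \cite{BLM} gives
\[
\Pr(\Lambda\ge\E[\Lambda]+t)\le\exp\Big(-\frac{t^2}{2\E[\Lambda]+2t/3}\Big).
\]
Put $\nu=(\sqrt P+\sqrt\N)^2$, so that $\nu\ge P+\E[\Lambda]$. Take $t=\sqrt{2\nu s}+2s/3$. The right side is then at most $e^{-s}$, and $\nu+t\le(\sqrt\nu+\sqrt s)^2$.
\end{proof}

\subsection{Filtering}

\begin{proof}[Proof of Corollary \ref{cor:enkf}]
We argue by induction on $t$. The forecast anomalies, including any refills, form an i.i.d.\ Gaussian sequence with covariance $C_t^-$, independent of $\hat m_{t-1}$. Regard them as features on the set of real linear functionals of the state, with the rows of $H_t$ as training inputs. The posterior kernel is then $C_t$. The KRR predictor is the Kalman gain $\Gamma=C_t^-H_t^TS_t^{-1}$ applied to the labels.

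The conditioning rule applies to the labels a random real matrix $\hat\Gamma$ that does not depend on them. By Theorem \ref{thm:main}, the new anomalies have the stated law, and they, $\hat\Gamma$ and $\hat m_{t-1}$ are mutually independent. The same theorem gives, for every fixed vector $r$,
\[
\E[\hat\Gamma]=\Gamma,\qquad\Cov(\hat\Gamma r)\preceq\frac{r^TS_t^{-1}r}{P_t}\,C_t .
\]
Let $e=M_t(\hat m_{t-1}-m_{t-1})$. By induction, $\E[e]=0$ and $\Cov(e)\preceq\varepsilon_{t-1}C_t^-$. We have
\[
\hat m_t-m_t=(I-\Gamma H_t)\,e+(\hat\Gamma-\Gamma)(r_t-H_te).
\]
The two terms are centered and uncorrelated. The first has covariance at most $\varepsilon_{t-1}C_t$, because
\[
C_t=(I-\Gamma H_t)C_t^-(I-\Gamma H_t)^T+\lambda\Gamma\Gamma^T.
\]
The second has covariance at most $(q_t+\varepsilon_{t-1}\N_t)\,C_t/P_t$, because
\[
\E\big[(r_t-H_te)^TS_t^{-1}(r_t-H_te)\big]=q_t+\Tr\big(S_t^{-1}H_t\Cov(e)H_t^T\big)\le q_t+\varepsilon_{t-1}\N_t .
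\]
This proves the recursion. The statements about refills follow from Theorem \ref{thm:main}(3).
\end{proof}

\end{document}
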